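\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\pif}{\pi^{\mathsf f}}
\newcommand{\pib}{\pi^{\mathsf b}}
\newcommand{\Nf}{N^{\mathsf{for}}}
\newcommand{\Nb}{N^{\mathsf{back}}}
\newcommand{\Lf}{L^{\mathsf{for}}}
\newcommand{\Lb}{L^{\mathsf{back}}}
\newcommand{\ccov}{C_{\mathsf{cov}}}
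\newcommand{\Foobar}{\textsc{Foobar}}
\newcommand{\Fail}{\textsc{Fail}}
\newcommand{\Psdp}{\textsc{Psdp}}

\title{Covering Instead of Matching:\\ A Short Proof for Hybrid RL from Offline Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit hybrid reinforcement learning when the offline data contains only states and every episode starts from the initial distribution. The main theorem of Song, Bagnell and Singh (2024) says that their algorithm \Foobar{} competes with every policy covered by the data, at about the sample cost of methods that can reset to any state. We give a short proof in which all probability estimates come from $e^x\le 1+x+x^2$ and no outside result is used. The idea is that the roll-in policy need not match the offline moments: it only has to retain half of each. The theorem needs a correction, because a two-step example refutes it for the discriminator class as printed. After correcting and rescaling that class, we obtain the stated sample bounds for every accuracy $\varepsilon\in(0,1]$. The number of offline and forward samples also improves from order $1/\varepsilon^2$ to order $1/\varepsilon$.
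\end{abstract}

\section{Introduction}

A dataset of states tells a reinforcement learning (RL) agent where it should be able to act well, but not how to get there. If the agent can reset the environment to those states, Policy Search by Dynamic Programming (\Psdp) finds a good policy \citep{bagnell2003}. \citet{song2024} proposed a way to do without resets. Their algorithm, \Foobar, learns a roll-in policy with the imitation method \Fail{} \citep{sun2019} and runs \Psdp{} from the states that this policy reaches.

Their main result, Theorem 5.2, assumes admissibility, completeness and realizability. It states that with probability $1-\delta$ the output is within $\varepsilon$ of every policy with coverage coefficient at most $C$, when the sample sizes per step satisfy
\begin{equation}\label{eq:target}
H\Nf=O\Big(\frac{C^2H^5A\log(|\Fcal||\Pi|/\delta)}{\varepsilon^2}\Big),
\qquad
H\Nb=O\Big(\frac{C^2H^5A\log(|\Fcal|/\delta)}{\varepsilon^2}\Big).
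\end{equation}
Here $H$ is the horizon, $A$ is the number of actions, and $\Fcal$ and $\Pi$ are the value and policy classes. The proof makes the roll-in distribution close to the offline one in an integral probability metric (IPM). It imports the min-max theorem for \Fail, which rests on Bernstein's inequality and a regret analysis, as well as a generalization theorem for least squares.

Closeness is more than \Psdp{} needs. The only quantities that must pass from one distribution to the other are the means of nonnegative errors, and for these a factor of two is harmless. We therefore track a single ratio between roll-in moments and offline moments. It starts at $1$ and drops by at most $1/(2H)$ per step. This is the whole forward analysis.

\begin{table}[t]
\centering
\caption{Total samples, without constants and logarithms. The second row restores the range $[0,H]$ of the discriminators in the earlier argument (Remark~\ref{rem:scale}). The last two rows use the corrected class \eqref{eq:gaps}.}
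\smallskip
\begin{tabular}{lccc}
\toprule
& Offline and forward & Backward & Results imported\\
\midrule
\citet{song2024}, statement & $C^2H^5A/\varepsilon^2$ & $C^2H^5A/\varepsilon^2$ & --\\
\citet{song2024}, argument & $C^2H^7A/\varepsilon^2$ & $C^2H^5A/\varepsilon^2$ & \Fail{} game, least squares\\
This work & $CH^5A/\varepsilon$ & $C^2H^5A/\varepsilon^2$ & None\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item \textbf{A short, self-contained proof.} Appendix~\ref{app:main} contains the entire proof of Theorem~\ref{thm:main}. One elementary tail bound serves both phases, and no distance between distributions is estimated.
\item \textbf{The stated rate, with fewer offline states.} We obtain \eqref{eq:target} for all $\varepsilon\le C$, which includes all $\varepsilon\le1$. The offline and forward sample sizes are linear in $C/\varepsilon$.
\item \textbf{A necessary correction.} The theorem is false as printed (Proposition~\ref{prop:counter}), because its discriminators omit the functions to which its proof applies them. We include those functions and impose the assumptions on the corrected class. The algorithm changes only in its discriminators, which we also rescale.
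\end{itemize}

\section{Related Work}

\paragraph{Hybrid RL.} \citet{ross2012} and \citet{song2023} combine online interaction with exploratory data that includes actions. The state-only setting, the two-phase algorithm and the assumptions studied here are due to \citet{song2024}. Theirs is the only earlier proof of this guarantee that we know.

\paragraph{Learning from observations.} The step-by-step game, its importance-weighted estimates, and the use of completeness to induct over steps come from \citet{sun2019}. We keep this outline and replace the quantity on which the induction runs.

\paragraph{RL with resets and policy covers.} Our backward analysis is the standard one for \Psdp{} \citep{bagnell2003}. It uses the performance difference identity of \citet{kakade2002} and the usual comparison of the variance and mean of the excess square loss \citep[see][]{agarwal2019}. We derive both where they are needed. \citet{kls2025} and \citet{li2026} study the limits of resets when one has only a policy class. That roll-in policies need only provide coverage is familiar in exploration. The closest work in spirit is \citet{amortila2024}, who optimize a regularized ratio of occupancy measures. Our ratio compares moments, so it can be estimated by sample averages.

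\paragraph{Relative error.} Measuring a deviation relative to the mean plus a constant goes back at least to \citet{haussler1992}. Allowing a factor $1+O(1/H)$ per step is a common device in RL \citep{azar2017,jin2018}. The optional solver in Appendix~\ref{app:solver} is multiplicative weights, as used for covering problems and games \citep{pst1995,freund1999}.

\section{Preliminaries}

An episodic MDP has a finite state space $\Scal$, an action set $\Acal$ of size $A$, horizon $H$, transitions $P_h$ and rewards in $[0,1]$. The size of $\Scal$ enters no bound. The learner has \emph{trace} access, meaning that every episode begins at the initial distribution. For a policy $\pi$, let $d_h^\pi$ be the law of $s_h$, let $Q_h^\pi$ be its action-value function, and let $V^\pi$ be its expected return. We write $\nu[g]=\E_{s\sim\nu}\,g(s)$. For a one-step policy $\pi$, put
\[
(\Tcal_h^\pi g)(s)=\E_{a\sim\pi(s),\,s'\sim P_h(s,a)}\,g(s').
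\]

For each $h$, the offline data consists of $\Nf$ independent states from a distribution $\mu_h$. Their empirical distribution is $\widehat\mu_h$. The coverage coefficient of $\pi$ is\footnote{The definition in \citet{song2024} has $\min_h$, a misprint: their proof uses the maximum.}
\[
\ccov(\pi)=\max_h\|d_h^\pi/\mu_h\|_\infty\ge1 .
\]

The learner has finite classes $\Pi_h$ of one-step policies and $\Fcal_h$ of functions $\Scal\times\Acal\to[0,H]$. We set $|\Fcal|=\sum_h|\Fcal_h|$, and likewise for other classes, which accounts for the union bound over steps. The greedy policy of $f$, with ties broken in a fixed order, is $\pi_f$.

\section{Algorithm}

We describe the backward phase first, since it determines what the forward phase has to supply.

\subsection{Backward Algorithm: PSDP}\label{sec:back}

This phase is exactly Algorithm 3 of \citet{song2024}. Given a roll-in policy $\pif$, it treats $h=H,\dots,1$ in turn. At step $h$ it collects $\Nb$ fresh episodes that follow $\pif$ to $s_h$, take a uniform action $a_h$, and then follow $\pib_{h+1:H}$. Let $y$ be the return from step $h$ onward. The phase chooses $f_h\in\Fcal_h$ to minimize the sample mean of $(f(s_h,a_h)-y)^2$, and sets $\pib_h=\pi_{f_h}$.

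The error of this choice at a state $s$ is
\[
\Delta_h(s)=\max_a Q_h^{\pib}(s,a)-Q_h^{\pib}(s,\pib_h(s))\ge0 .
\]
Regression makes $\Delta_h$ small on average under $d_h:=d_h^{\pif}$. We need it to be small under $\mu_h$. We therefore take as discriminators any finite class $\Gcal_h$ of functions $\Scal\to[0,H]$ with
\begin{equation}\label{eq:gaps}
\Gcal_h\supseteq\Big\{s\mapsto\max_a f(s,a)-f(s,\pi_{f'}(s))\;:\;f,f'\in\Fcal_h\Big\}.
\end{equation}
The default choice is equality, for which $|\Gcal|\le|\Fcal|^2$.

\subsection{Forward Algorithm: FAIL with Rescaled Discriminators}

Fix $\delta\in(0,1)$ and set
\[
\Lf=\log\frac{8|\Pi||\Gcal|}{\delta},\qquad
\Lb=\log\frac{2|\Fcal|}{\delta},\qquad
\lambda=\frac1{10H},\qquad
\tau=\frac{AH\Lf}{\lambda^2\Nf}.
\]
The forward phase treats $h=1,\dots,H-1$ in turn. At step $h$ it collects $\Nf$ fresh transitions $(s,a,s')$, where $s\sim d_h$ and $a$ is uniform. Let $\widehat m_h(\pi,g)$ be the sample mean of $A\,\pi(a\mid s)\,g(s')$. This is an unbiased estimate of $d_h[\Tcal_h^\pi g]$. For $g\in\Gcal_{h+1}$, define the true and empirical ratios
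\[
r_h(\pi,g)=\frac{d_h[\Tcal_h^\pi g]+\tau}{\mu_{h+1}[g]+\tau},
\qquad
\widehat r_h(\pi,g)=\frac{\widehat m_h(\pi,g)+\tau}{\widehat\mu_{h+1}[g]+\tau}.
\]
The phase takes as $\pif_h$ any member of $\Pi_h$, or any mixture of members, such that
\begin{equation}\label{eq:rule}
\min_{g\in\Gcal_{h+1}}\widehat r_h(\pif_h,g)\;\ge\;\max_{\pi\in\Pi_h}\min_{g\in\Gcal_{h+1}}\widehat r_h(\pi,g)-\lambda .
\end{equation}

This is the game of \Fail{} played with the discriminators $\widetilde g=-g/(\widehat\mu_{h+1}[g]+\tau)$. Indeed, the payoff of that game is $\widehat m_h(\pi,\widetilde g)-\widehat\mu_{h+1}[\widetilde g]=1-\widehat r_h(\pi,g)$. An exact maximizer over $\Pi_h$ satisfies \eqref{eq:rule}. So does the iterative solver of \citet{song2024} with an entropy regularizer (Appendix~\ref{app:solver}). Algorithm~\ref{alg:main} joins the two phases.

\begin{algorithm}[h]
\caption{\Foobar{} \citep{song2024} with corrected and rescaled discriminators}\label{alg:main}
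\begin{algorithmic}[1]
\Require Offline states, classes $\Fcal$ and $\Pi$, and a class $\Gcal$ satisfying \eqref{eq:gaps}.
\For{$h=1,\dots,H-1$}
\State Collect $\Nf$ transitions and choose $\pif_h$ by \eqref{eq:rule}.
\EndFor
\For{$h=H,\dots,1$}
\State Collect $\Nb$ episodes, fit $f_h$ as in Section~\ref{sec:back}, and set $\pib_h=\pi_{f_h}$.
\EndFor
\State \Return $\pib_{1:H}$.
\end{algorithmic}
\end{algorithm}

\section{Analysis}

We first state the conditions on the offline data and explain why the discriminator class had to change. The guarantees for the forward phase and for the full algorithm follow.

\subsection{Admissibility and Completeness}

The next two conditions are Assumptions 5.2 and 5.3 of \citet{song2024}, applied to $\Gcal$. As in their proof, the offline policy belongs to $\Pi$ and defines the Bellman backup.

\begin{assumption}[Admissibility in IPM]\label{as:adm}
There is a policy $\pi^\mu$, with $\pi^\mu_h\in\Pi_h$, such that $d_h^{\pi^\mu}[g]=\mu_h[g]$ for all $h$ and all $g\in\Gcal_h$.
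\end{assumption}

\begin{assumption}[Completeness]\label{as:comp}
If $h<H$ and $g\in\Gcal_{h+1}$, then $\Tcal_h^{\pi^\mu_h}g\in\Gcal_h$.
\end{assumption}

\citet[Eq.~(1)]{song2024} impose these conditions on the class
\[
\Gcal_h^0=\Big\{s\mapsto\max_a f(s,a)-f(s,a')\;:\;f\in\Fcal_h,\ a'\in\Acal\Big\},
\]
in which $a'$ does not depend on the state. Their proof then treats $\Delta_h$ as a discriminator, although $\pib_h(s)$ does depend on the state. If $\Gcal^0$ satisfies \eqref{eq:gaps}, that step is valid and our results apply with $\Gcal=\Gcal^0$. In general the step fails, and so does the conclusion.

\begin{proposition}\label{prop:counter}
Fix any sample sizes, forward solver and tie-breaking rule for \Foobar. There is an instance with $H=A=2$ in which Assumptions~\ref{as:adm} and~\ref{as:comp} hold for $\Gcal^0$, Assumption~\ref{as:real} below holds, and some policy $\pi$ with $\ccov(\pi)=1$ satisfies $V^\pi-V^{\pib}\ge1/2$ with probability at least $1/2$.
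\end{proposition}

The example, given in Appendix~\ref{app:counter}, defeats every choice of roll-in policy from $\Pi$. Changing the forward game alone therefore cannot repair the theorem. Its assumptions must change as well.

\subsection{Guarantee for the Forward Phase}

\begin{theorem}[The roll-in policy covers the data]\label{thm:forward}
Under Assumptions~\ref{as:adm} and~\ref{as:comp}, with probability at least $1-\delta/2$,
\[
\mu_h[g]\le2\,d_h[g]+\tau\qquad\text{for all $h$ and all $g\in\Gcal_h$.}
\]
\end{theorem}

The bound is one-sided, and its factor $2$ does not depend on the target accuracy. Only the additive term $\tau$ has to be small, and it decays as $1/\Nf$.

\subsection{Guarantee for FOOBAR}

The last condition is Assumption 5.4 of \citet{song2024}.

\begin{assumption}[Realizability]\label{as:real}
Each $\Fcal_h$ contains $Q_h^\pi$ for every deterministic policy $\pi$.
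\end{assumption}

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumptions~\ref{as:adm}--\ref{as:real}, with probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
V^\pi-V^{\pib}\le\ccov(\pi)\left(12H^2\sqrt{\frac{A\Lb}{\Nb}}+\frac{100H^4A\Lf}{\Nf}\right)
\end{equation}
for all policies $\pi$ with $\ccov(\pi)<\infty$. In particular, $V^\pi-V^{\pib}\le\varepsilon$ for all $\pi$ with $\ccov(\pi)\le C$, provided that
\begin{equation}\label{eq:sizes}
H\Nf\ge\frac{200\,CH^5A\Lf}{\varepsilon}
\qquad\text{and}\qquad
H\Nb\ge\frac{576\,C^2H^5A\Lb}{\varepsilon^2}.
\end{equation}
\end{theorem}

\begin{remark}[Recovering the stated bounds]
For the default class, $\Lf=O(\log(|\Fcal||\Pi|/\delta))$. Since $C/\varepsilon\le C^2/\varepsilon^2$ when $\varepsilon\le C$, the sizes \eqref{eq:sizes} are within \eqref{eq:target} throughout that range.
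\end{remark}

\begin{remark}[Effect of rescaling]\label{rem:scale}
The forward estimate of \citet{song2024} comes from \citet{sun2019}, whose values lie in $[0,1]$, and it has no factor for the range of the discriminators. Here that range is $[0,H]$. Restoring the factor multiplies the forward sample size by $H^2$. Rescaling avoids this loss. Appendix~\ref{app:unscaled} shows that our argument also handles the unscaled game. It gives \eqref{eq:target} for that game, for every $\varepsilon$, when the discriminators do lie in $[0,1]$.
\end{remark}

\begin{remark}[Weaker coverage]
We use coverage only through the inequality $\sum_h d_h^\pi[\Delta_h]\le\ccov(\pi)\sum_h\mu_h[\Delta_h]$. Hence \eqref{eq:main} also holds with the performance difference coefficient of \citet[Appendix E]{song2024}.
\end{remark}

\section{Discussion}

A roll-in policy can replace a reset model once it retains a constant fraction of each relevant offline moment. Asking for no more than this shortens the proof and reduces the amount of offline data. We leave two questions open.
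\begin{itemize}
\item Is rescaling necessary? We do not know whether the unscaled game attains \eqref{eq:target} when the corrected discriminators have range $[0,H]$.
\item What is the forward cost at very coarse accuracy? Theorem~\ref{thm:main} remains valid for $C<\varepsilon<H$, but there its forward sample size exceeds that of \eqref{eq:target} by the factor $\varepsilon/C$.
\end{itemize}

\appendix

\section{Proof of the Main Theorem}\label{app:main}

We use one tail bound throughout. A bar denotes a sample mean.

\begin{lemma}\label{lem:tail}
Let $|X|\le1$ and $L>0$. With probability at least $1-e^{-L}$, the mean of $n$ independent copies of $X$ satisfies $\overline X\le\E X+\E X^2+L/n$.
\end{lemma}

\begin{proof}
Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\E e^X\le\exp(\E X+\E X^2)$. Apply Markov's inequality to $e^{n\overline X}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:forward}}

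Each of $\widehat\mu_{h+1}[g]$ and $\widehat m_h(\pi,g)$ averages $\Nf$ independent copies of a variable $Y\in[0,AH]$; for $\widehat m_h$ we condition on $\pif_{1:h-1}$. Apply Lemma~\ref{lem:tail} to $X=\pm\lambda Y/(AH)$ with $L=\Lf$. Since $Y^2\le AHY$, we get
\begin{equation}\label{eq:relative}
|\overline Y-\E Y|\le\lambda\,\E Y+\frac{AH\Lf}{\lambda\Nf}=\lambda(\E Y+\tau).
\end{equation}
Over all $h$, $\pi\in\Pi_h$ and $g\in\Gcal_{h+1}$ there are at most $4|\Pi||\Gcal|$ one-sided bounds, so all hold with probability at least $1-\delta/2$. They extend to mixtures of policies by averaging. Thus the numerator and denominator of $\widehat r_h$ are within factors $1\pm\lambda$ of those of $r_h$. As $(1-\lambda)/(1+\lambda)\ge1-2\lambda$,
\begin{equation}\label{eq:transfer}
\text{if one of $r_h(\pi,g)$, $\widehat r_h(\pi,g)$ is at least $\rho\in[0,1]$, then the other is at least $\rho-2\lambda$.}
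\end{equation}

Let $\rho_h=1-5(h-1)\lambda$, which lies in $[1/2,1]$. It suffices to show that
\begin{equation}\label{eq:invariant}
\frac{d_h[g]+\tau}{\mu_h[g]+\tau}\ge\rho_h\qquad\text{for all }g\in\Gcal_h .
\end{equation}
For $h=1$ this follows from admissibility, since all policies have the same initial distribution. Suppose it holds at step $h<H$. For $g\in\Gcal_{h+1}$, completeness puts $g'=\Tcal_h^{\pi_h^\mu}g$ in $\Gcal_h$, and admissibility gives
\begin{equation}\label{eq:backup}
\mu_h[g']=d_h^{\pi^\mu}[g']=d_{h+1}^{\pi^\mu}[g]=\mu_{h+1}[g].
\end{equation}
So $r_h(\pi_h^\mu,g)$ is the ratio in \eqref{eq:invariant} for $g'$, and it is at least $\rho_h$. Applying \eqref{eq:transfer}, then \eqref{eq:rule}, then \eqref{eq:transfer} again yields
\[
\min_g\widehat r_h(\pi_h^\mu,g)\ge\rho_h-2\lambda,\qquad
\min_g\widehat r_h(\pif_h,g)\ge\rho_h-3\lambda,\qquad
\min_g r_h(\pif_h,g)\ge\rho_h-5\lambda .
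\]
The last inequality is \eqref{eq:invariant} at step $h+1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Condition on everything before backward step $h$. This fixes $d_h$ and $Q:=Q_h^{\pib}$, which depends only on $\pib_{h+1:H}$. Realizability gives $Q\in\Fcal_h$. The regression samples $(s,a,y)$ satisfy $y\in[0,H]$ and $\E[y\mid s,a]=Q(s,a)$. For $f\in\Fcal_h$, put
\[
e_f=\E(f-Q)^2,\qquad
X_f=\frac{(Q-y)^2-(f-y)^2}{8H^2}=\frac{(Q-f)(Q+f-2y)}{8H^2}.
\]
Then $|X_f|\le1$, $\E X_f=-e_f/(8H^2)$ and $\E X_f^2\le e_f/(16H^2)$. By Lemma~\ref{lem:tail} and a union bound over $h$ and $f$, with probability at least $1-\delta/2$ every $\overline X_f$ is at most $\Lb/\Nb-e_f/(16H^2)$. The minimizer $f_h$ has $\overline X_{f_h}\ge0$, so $e_{f_h}\le16H^2\Lb/\Nb$.

Let $a^*$ maximize $Q(s,\cdot)$ and let $\hat a=\pib_h(s)$. If $a^*=\hat a$, then $\Delta_h(s)=0$. Otherwise, greediness gives $\Delta_h(s)\le(Q-f_h)(s,a^*)+(f_h-Q)(s,\hat a)$. In both cases $\Delta_h(s)^2\le2\sum_a(f_h-Q)^2(s,a)$. The sampled action is uniform, so
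\begin{equation}\label{eq:gapbound}
d_h[\Delta_h]\le\sqrt{2Ae_{f_h}}\le6H\sqrt{A\Lb/\Nb}.
\end{equation}

Now assume also the event of Theorem~\ref{thm:forward}. It applies to $\Delta_h$, which lies in $\Gcal_h$ by \eqref{eq:gaps}. Write $V_h(s)=Q_h^{\pib}(s,\pib_h(s))$ and $V_{h+1}=0$. Under any policy $\pi$, the mean of $Q_h^{\pib}(s_h,a_h)$ is the mean reward at step $h$ plus the mean of $V_{h+1}(s_{h+1})$. Telescoping, and then using $\Delta_h\ge0$, gives
\begin{equation}\label{eq:chain}
V^\pi-V^{\pib}
=\sum_{h=1}^H\E_\pi\big[Q_h^{\pib}(s_h,a_h)-V_h(s_h)\big]
\le\sum_{h=1}^H d_h^\pi[\Delta_h]
\le\ccov(\pi)\sum_{h=1}^H\mu_h[\Delta_h].
\end{equation}
Finally, $\mu_h[\Delta_h]\le2d_h[\Delta_h]+\tau$, where $\tau=100H^3A\Lf/\Nf$. With \eqref{eq:gapbound}, this proves \eqref{eq:main}. Under \eqref{eq:sizes}, each of its two terms contributes at most $\varepsilon/2$. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

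Let $\Acal=\{0,1\}$ and $\Scal=\{0,1\}^2$, with a fixed initial state. We define two MDPs, indexed by $\theta\in\{0,1\}$. At step 1, from any state, action $i$ earns $i/2$ and leads to $(i,j)$, where $j$ is a fair bit. At step 2 the reward is
\[
q_\theta\big((i,j),a\big)=\mathbf 1\{a\equiv j+\theta i \pmod 2\}.
\]
Take $\Fcal_2=\{q_0,q_1\}$, and let $\Fcal_1$ consist of all functions of the action alone with values in $\{0,\frac12,1,\frac32\}$. Realizability then holds. Each $\Pi_h$ contains only the policy that plays $0$. Let $\mu_1$ be the initial distribution, and let $\mu_2$ be uniform on $\{(1,0),(1,1)\}$.

Every $g\in\Gcal_2^0$ has the form $1-q(\cdot,a')$ with $q\in\Fcal_2$. Its average over $j$ is $1/2$ for either value of $i$. Hence every policy matches $\mu$ on $\Gcal^0$. Moreover, the backup of $g$ under every policy is the constant $1/2$, which belongs to $\Gcal_1^0$. So admissibility and completeness hold for $\Gcal^0$. The policy that plays $1$ and then acts optimally has coverage $1$ and value $3/2$.

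The roll-in policy must play $0$. The regression at step 2 therefore sees only states with $i=0$, where $q_0=q_1$, and its output has the same law in both MDPs. For at least one $\theta$, it returns $q_{1-\theta}$ with probability at least $1/2$. In that event $\pib_2$ earns $1$ when $i=0$ and $0$ when $i=1$. Thus $V^{\pib}\le1$, whichever action $\pib_1$ takes. \qed

\section{Other Forward Solvers}

Appendix~\ref{app:main} does not depend on this section. Here we connect it to the iterative solver and to the unscaled objective of \citet{song2024}.

\subsection{The Iterative Solver}\label{app:solver}

With an entropy regularizer on mixtures of $\Pi_h$, their Algorithm 5 takes the following form for our discriminators. Let $K=1+AH/\tau$, so that $0\le\widehat r_h\le K$, and let $\eta=\lambda/(2K)$. In round $t=1,\dots,T$, the mixture $\pi^t$ has weights proportional to
\[
w_t(\pi)=\exp\Big(\eta\sum_{i<t}\widehat r_h(\pi,g^i)\Big),\qquad\pi\in\Pi_h,
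\]
and $g^t$ minimizes $\widehat r_h(\pi^t,\cdot)$ over $\Gcal_{h+1}$. The output is the $\pi^t$ with the largest value of $\widehat r_h(\pi^t,g^t)$.

\begin{lemma}
The output satisfies \eqref{eq:rule} if $T\ge4K\lambda^{-2}\log|\Pi_h|$. Under \eqref{eq:sizes} with $\varepsilon\le H$, it suffices to take $T=6\Nf$.
\end{lemma}

\begin{proof}
Let $v$ be the value of the output, and let $v^*$ be the max-min value in \eqref{eq:rule}. Taking $f=f'$ in \eqref{eq:gaps} shows that $0\in\Gcal_{h+1}$, so $v\le1$. Put $W_t=\sum_\pi w_t(\pi)$. The inequality $e^x\le1+x+x^2$ gives
\[
\log(W_{t+1}/W_t)\le\eta(1+\eta K)\,\widehat r_h(\pi^t,g^t)\le\eta(v+\lambda/2).
\]
Hence $\eta Tv^*\le\log W_{T+1}\le\log|\Pi_h|+\eta T(v+\lambda/2)$, and so $v^*\le v+\lambda$. For the second claim, $K\lambda^{-2}=100H^2+\Nf/\Lf$, while $\log|\Pi_h|\le\Lf$ and $\Nf\ge200H^2\Lf$.
\end{proof}

\subsection{The Unscaled Game}\label{app:unscaled}

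\begin{proposition}
Let Assumptions~\ref{as:adm}--\ref{as:real} hold, let the functions in $\Gcal$ take values in $[0,B]$, and suppose that $\alpha:=\sqrt{A\Lf/\Nf}\le1$. In place of \eqref{eq:rule}, require that $\max_g|\widehat m_h(\pif_h,g)-\widehat\mu_{h+1}[g]|$ exceed the minimum of this objective over $\Pi_h$ by at most $\alpha B$. Then, with probability at least $1-\delta$, all $\pi$ with $\ccov(\pi)<\infty$ satisfy
\[
V^\pi-V^{\pib}\le\ccov(\pi)\,H^2\Big(6\sqrt{A\Lb/\Nb}+9B\sqrt{A\Lf/\Nf}\Big).
\]
\end{proposition}

\begin{proof}
Now $Y\in[0,AB]$ and $\E Y\le B$. Derive \eqref{eq:relative} with $\alpha$ and $AB$ in place of $\lambda$ and $AH$. With probability at least $1-\delta/2$, each estimate is within $2\alpha B$ of its mean, so the empirical objective is within $4\alpha B$ of the true one. Let $b_h=\max_{g\in\Gcal_h}|d_h[g]-\mu_h[g]|$, so that $b_1=0$. By \eqref{eq:backup}, the true objective of $\pi_h^\mu$ is at most $b_h$. Therefore $b_{h+1}\le b_h+9\alpha B$, and $\mu_h[\Delta_h]\le d_h[\Delta_h]+9H\alpha B$. Substitute this and \eqref{eq:gapbound} into \eqref{eq:chain}.
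\end{proof}

\end{document}
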